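\documentclass[a4paper, 11pt]{amsart}
\usepackage{amssymb}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ol}{\overline}
\newcommand{\scalar}[2]{\langle #1 , #2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Correlated random quantum channels]{Correlated random quantum channels:
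matchings and the limits of the Bell state phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tensor products of $r$ Haar random quantum channels, with inputs that may depend on
the channels. The joint law of the channels is arbitrary, except that two of them are
independent unless they are adjacent in a given graph. The output dimension $n$ tends to
infinity while $r$ and the environment dimension $k$ stay fixed.

We show that, to leading order for large $k$, nothing does better than conjugate channels and
Bell states placed along a matching of the graph. Let $\mu$ be the matching number. For
channels from $\M_n(\C)$ to itself, the least possible minimum output entropy is
$r\log k-\mu\frac{\log k}{k}+O(r^2/k)$. For input dimension $\sim tkn$ with $t$ fixed, and for
every $p>1$, the greatest possible output $p$-norm tends to $t^{r-\mu}$ as $k\to\infty$.

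We also construct three pairwise independent channels with $k=n$ for which the GHZ state
produces a large eigenvalue, and we prove that no deterministic input does this for pairwise
independent channels when $k$ is fixed.
\end{abstract}

\maketitle

\section{Introduction, motivation \& outline}

Two random objects can each be typical and still behave exceptionally when they are used
together. The counterexamples to additivity of Hayden and Winter \cite{HW} and of Hastings
\cite{Has} are of this kind: they pair a random channel with its complex conjugate.

Collins and Nechita \cite{CN} measured this effect exactly. They took two Haar random channels
with environment dimension $k$, output dimension $n\to\infty$ and input dimension $\sim tkn$,
and applied them to a Bell state. In their basic model $t=1/k$, independent channels give a flat
output spectrum. For conjugate channels, one eigenvalue tends to $t+(1-t)/k^2$ and $k^2-1$
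others tend to $(1-t)/k^2$. They called this the \emph{Bell state phenomenon}.

Three choices enter these models: the number of channels, the correlation between them, and the
input. We ask how much can be gained by changing all three. A different correlation is known to
be useful at R\'enyi orders near zero \cite{CHLMW}, and one might expect three suitably
correlated channels to have a phenomenon of their own, based on a tripartite state. Weingarten
calculus cannot decide this, because the joint law of the unitaries is not specified.

The answer is combinatorial. Take $r$ Haar random channels and a graph $\G$ on $r$ vertices with
matching number $\mu$. Assume only that any two non-adjacent channels are independent; for the
complete graph this is no assumption at all. Let $n\to\infty$ with $r$ and $k$ fixed.
\begin{itemize}
\item In the basic model of \cite{CN}, where the input dimension is $n$, the minimum output
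entropy is at least $r\log k-(\mu\log k+Cr^2)/k$, with $C$ universal
(Theorem \ref{thm:entropy}).
\item For fixed $t\in(0,1)$ and $p>1$, the maximal output $p$-norm is at most $t^{r-\mu}+o(1)$
as $k\to\infty$. For unequal parameters $t_i$, the bound is given by a matching of maximal
weight (Theorem \ref{thm:norm}).
\end{itemize}
Both bounds are attained, up to their error terms, by copies of the model of \cite{CN} placed on
a matching. At this precision, three channels gain no more than two, and pairwise independent
channels gain nothing.

Several earlier papers prove that Bell states are optimal within classes of inputs chosen
independently of the channels, for one specified correlation: conjugate pairs in
\cite{CFN,FN14}, and copies of one orthogonal channel in \cite{FN18}, where partial pairings
already govern the output. Over all inputs, the single-channel problem is solved in
\cite{BCN12,BCN16}, and Montanaro \cite{Mon} proved weak multiplicativity for powers of a random
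channel. The strongest result we know that covers arbitrary correlations is the inequality
\begin{equation}\label{eq:GYZ}
\|\Phi_1\otimes\cdots\otimes\Phi_r\|_{1\to\infty}\leq\prod_i\|\Phi_i\|_{1\to\infty}^{1/2}
\end{equation}
of Guo, Yao and Zhou \cite{GYZ}, valid for all channels (they also report concurrent work of
Nilsson). Combined with \cite{BCN12}, it gives $t^{r/2}+o(1)$. This already yields our value for
$p=\infty$ when $\G$ has a perfect matching, and we improve on it for every other graph. For
three channels, $t^{3/2}$ becomes $t^2$, or $t^3$ under pairwise independence. For the von
Neumann entropy in the basic model, \eqref{eq:GYZ} only gives $\frac r2\log k-O(r)$. Our bounds
are special to Haar marginals: structured channels can have unbounded additivity gaps
\cite{Wang}.

Section \ref{sec:background} contains the tools from random matrix theory and the model.
Section \ref{sec:sectors} is deterministic. It splits an arbitrary vector into sectors indexed
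by matchings, and shows that a quantum expander estimate suppresses every correlation that the
matching does not explain. Section \ref{sec:regular} checks the hypotheses for random channels,
and Section \ref{sec:correlated} proves the two main theorems. In Section \ref{sec:pairwise} we
return to deterministic inputs, as in \cite{CN}. Pairwise independent channels then have a flat
output for each fixed $k$, but they can display a GHZ state phenomenon when $k=n$.

\section{Background on random matrices and quantum channels}\label{sec:background}

We write $\Tr$ for the trace and $\tr$ for the normalized trace. The operator norm is
$\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and $|f|_2=(\tr ff^*)^{1/2}$. We equip
$\M_n(\C)$ with the Hilbert--Schmidt scalar product, so that $E(y)=\tr(y)\I$ is an orthogonal
projection. For a family $x=(x_s)$ in $\M_n(\C)$ we put $\T_x(y)=\sum_s x_syx_s^*$; as an
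operator on this Hilbert space, $\T_x=\sum_s x_s\otimes\ol{x_s}$. Logarithms are natural. The
letter $C$ denotes a universal constant whose value may change.

\subsection{Gaussian and Haar matrices}

A \emph{Ginibre matrix} is an $n\times n$ matrix of independent centered complex Gaussian
entries of variance $1/n$.

\begin{lemma}\label{lem:gauss}
Let $g=(g_s)$ be a family of $m$ independent Ginibre matrices, and let $y_s\in\M_D(\C)$ with
$D\leq n^2$. Then
\[
\E\Big\|\sum_s g_s\otimes y_s\Big\|\leq C\Big(\sum_s\|y_s\|^2\Big)^{1/2},
\qquad \E\|\T_g-mE\|\leq C\sqrt m .
\]
The same holds, with $m=k^2$, for the family $h_{ab}=(g_{ab}+g_{ba}^*)/\sqrt2$, $1\leq a,b\leq k$.
\end{lemma}

\begin{proof}
The first bound is due to Haagerup and Thorbj{\o}rnsen \cite{HT}; see
\cite[Corollary 4.5]{Pis1}. It passes to $h$ by the triangle inequality. For the second, note
that $\E\T_g=mE$, and let $g'$ be an independent copy of $g$. Replacing $(g,g')$ by
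$((g+g')/\sqrt2,(g-g')/\sqrt2)$ shows that $\T_g-\T_{g'}$ has the law of
$\sum_s(g_s\otimes\ol{g'_s}+g'_s\otimes\ol{g_s})$. Now use Jensen's inequality, the first bound
and $\E\|g_s\|^2\leq C$. The argument for $h$ is identical.
\end{proof}

To pass from Gaussian to Haar matrices we condition on the polar part. Pisier used this method
for quantum expanders \cite{Pis2}.

\begin{lemma}\label{lem:polar}
Let $G=V|G|$ be an $N\times d$ matrix of independent standard complex Gaussians,
$2\leq d\leq N$. Then $V$ is a Haar isometry independent of $|G|$. Moreover $\E|G|=\gamma\I$ and
$\E\,|G|y|G|=\gamma'y$ for traceless $y$, where $\gamma^2\geq N/2$ and $\gamma'\geq N/3$.
\end{lemma}

\begin{proof}
All but the two inequalities follows from unitary invariance. We have $\E\tr|G|^2=N$ and
$\E\tr|G|^4=N(N+d)\leq2N^2$, so H\"older's inequality gives $\gamma^2\geq N/2$. The trace of the
operator $y\mapsto\E|G|y|G|$ is $N+(d^2-1)\gamma'=\E(\Tr|G|)^2\geq d^2N/2$.
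\end{proof}

If a real function on $\U(N)$ is $L$-Lipschitz for $\|\cdot\|_2$, then it deviates from its mean
by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/CL^2)$ \cite{MM}. When
$L$ does not depend on $N$, the Borel--Cantelli lemma turns a bound on the mean into an almost
sure bound up to $o(1)$, however the different dimensions are coupled. We refer to this step as
\emph{concentration}. It also applies conditionally on an independent unitary.

\subsection{Correlated quantum channels}

Fix $r\geq1$, $k\geq2$ and $t_1,\ldots,t_r\in(0,1)$, and write $[r]=\{1,\ldots,r\}$. The elements
of $[r]$ are called \emph{sites}. For each $n$, let $U_1,\ldots,U_r$ be Haar distributed on
$\U(kn)$. Let $V_i:\C^{d_i}\to\C^k\otimes\C^n$ consist of the first $d_i$ columns of $U_i$, where
$d_i/(kn)\to t_i$. We set
\[
\Phi_i(X)=\Tr_k(V_iXV_i^*),\qquad \Psi_i(X)=\Tr_n(V_iXV_i^*),\qquad
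\Phi=\bigotimes_i\Phi_i,\qquad\Psi=\bigotimes_i\Psi_i .
\]
On a pure input, the outputs of $\Phi$ and $\Psi$ have the same non-zero eigenvalues. We write
$H_{\min}(\Phi)$ for the least von Neumann entropy of an output state, and $\|\Phi\|_{1\to p}$ for
the greatest $p$-norm of an output state. Both are attained on pure inputs.

\begin{definition}
Let $\G$ be a graph on $[r]$. The family $(U_i)$ is \emph{$\G$-admissible} if, for every $n$,
$U_i$ and $U_j$ are independent whenever $i\neq j$ are not adjacent in $\G$.
\end{definition}

A \emph{matching} is a possibly empty set of disjoint edges, and $\mu(\G)$ is the largest size of
a matching of $\G$. Given a matching of $\G$, take an independent Haar unitary for each of its
edges and for each uncovered site, and put $U_j=\ol{U_i}$ on each of its edges $ij$. We call this
admissible family \emph{matched}.

\subsection{The free limit of one channel}

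Let $V$ be one of the $V_i$, and suppose that its input dimension is $n$. Let $q$ be a projection
of trace $1/k$ generating a copy of $\C^2$, and let $\F$ be the Hilbert space of the reduced free
product of $(\M_k(\C),\tr)$ with this algebra. The strong convergence theorem of Collins and Male
\cite{CM}, applied to a Haar unitary and to $\M_k(\C)\otimes\I_n$, gives the following. Almost
surely, for all $D$ and all $Y\in\M_k(\C)\otimes\M_D(\C)$,
\begin{equation}\label{eq:strong}
\lim_{n\to\infty}\|(V^*\otimes\I_D)(Y\otimes\I_n)(V\otimes\I_D)\|
=\|(q\otimes\I_D)Y(q\otimes\I_D)\| .
\end{equation}

The space $\F$ is spanned by the vacuum and by alternating words in centered elements. As is
usual for free products, we consider the projection $\Gamma$ onto the words whose first letter
comes from $\C^2$. It satisfies
\begin{equation}\label{eq:fock}
\Gamma Y\Gamma=\tr(Y)\Gamma\quad(Y\in\M_k(\C)),\qquad q\Gamma q=(1-1/k)\,q .
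\end{equation}
Indeed, a traceless $Y$ adds a letter in front of such a word. Moreover, in the factorization
$\F=L^2(\C^2)\otimes\F_0$, the operators $q$ and $1-\Gamma$ act on the first factor as the
projections onto the unit vectors $\sqrt k\,q$ and $1$, whose squared overlap is $1/k$.

\section{Bell sectors}\label{sec:sectors}

There is no randomness in this section. Put $\Sigma=\{1,\ldots,k\}^2$. A \emph{tuple} is a family
$x=(x_s)_{s\in\Sigma}$ in $\M_n(\C)$ with $x_{ab}^*=x_{ba}$. The operator $\T_x$ of a tuple is
self-adjoint.

\begin{definition}\label{def:regular}
Let $K\geq1$. Tuples $x^1,\ldots,x^r$ are \emph{$K$-regular for $\G$} if, for all sites $i$ and
all complex coefficients $c$,
\begin{enumerate}
\item[(R1)] $\|\sum_s c_sx^i_s\|\leq K\|c\|_2$;
\item[(R2)] $\pm\T_{x^i}\leq K(k^2E+k\,\id)$;
\item[(R3)] $\|\sum_{s,s'}c_{ss'}\,x^i_s\otimes x^j_{s'}\|\leq K\sqrt k\,\|c\|_2$ whenever
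$j\neq i$ is not adjacent to $i$.
\end{enumerate}
\end{definition}

Condition (R2) says that $x^i$ is a quantum expander with a spectral gap of optimal order. We
assume throughout the section that the tuples are $K$-regular for all large $n$.

For $S\subseteq[r]$ and $s\in\Sigma^S$, let $x_s=\bigotimes_{i\in S}x^i_{s_i}$, acting as the
identity at the other sites. For a unit vector $\psi\in(\C^n)^{\otimes r}$ we define
\[
Q_S(\psi)=\sum_{s\in\Sigma^S}|\scalar{\psi}{x_s\psi}|^2 .
\]
We shall see that $Q_S$ is at most of order $k^{|S|}$, and that it is smaller by a factor $k$
unless $S$ is covered by Bell pairs.

\subsection{A doubling inequality}

Our first step trades a vector for the square root of one of its reduced states. A related
Cauchy--Schwarz step appears in \cite[Section 2.1]{GYZ}.

\begin{lemma}\label{lem:double}
Let $\psi,\psi'$ be unit vectors in a product $\H_1\otimes\H_2$ of finite dimensional spaces, with
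reduced states $\beta,\beta'$ on $\H_2$. For every operator $y$ on $\H_2$ there is an operator
$Z_y$ on $\H_1$ such that
\[
\scalar{\psi'}{(z\otimes y)\psi}=\Tr(zZ_y)\ \text{ for all } z,\qquad
\|Z_y\|_1^2\leq\Tr\big(\sqrt{\beta'}\,y\sqrt\beta\,y^*\big).
\]
\end{lemma}

\begin{proof}
Viewed as matrices, $\psi=\sqrt\beta\,w$ and $\psi'=\sqrt{\beta'}\,w'$ with partial isometries
$w,w'$. Take for $Z_y$ the transpose of $w'^*\sqrt{\beta'}y\sqrt\beta w$. By H\"older's inequality,
$\|Z_y\|_1\leq\|\beta'^{1/4}\|_4\,\|\beta'^{1/4}y\beta^{1/4}\|_2\,\|\beta^{1/4}\|_4$, and the outer
factors equal $1$.
\end{proof}

For $J\subseteq[r]$, let $E_J$ be the product of the projections $E$ at the sites of $J$.

\begin{lemma}\label{lem:expand}
Let $\emptyset\neq R\subseteq S$, and suppose that
$\|\sum_{s\in\Sigma^R}c_sx_s\|^2\leq L\|c\|_2^2$ for all $c$. If $\beta$ is the reduced state of
$\psi$ on $[r]\setminus R$, then
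\[
Q_S(\psi)\leq L\,(Kk)^{|S\setminus R|}\sum_{J\subseteq S\setminus R}k^{|J|}\,
\|E_J\sqrt\beta\|_2^2 .
\]
\end{lemma}

\begin{proof}
By duality, $\sum_{s\in\Sigma^R}|\Tr(x_sZ)|^2\leq L\|Z\|_1^2$ for every $Z$. Apply Lemma
\ref{lem:double} with $y=x_{s'}$ and sum over $s'\in\Sigma^{S\setminus R}$. This gives
\[
Q_S(\psi)\leq L\,\Big\langle\sqrt\beta,\Big(\bigotimes_{i\in S\setminus R}\T_{x^i}\Big)
\sqrt\beta\Big\rangle .
\]
Put $B=k^2E+k\,\id$. By (R2), $\T_{x^i}=KB^{1/2}X_iB^{1/2}$ with $X_i$ a self-adjoint contraction.
Hence $\bigotimes\T_{x^i}\leq\bigotimes KB$, and it remains to expand this product.
\end{proof}

Let $\Omega=n^{-1/2}\sum_m e_m\otimes e_m$, and put $\Omega_u=(\I\otimes u)\Omega$ for
$u\in\U(n)$. If $\omega$ is the reduced state of $\psi$ on two sites $i,j$, we define
\[
\phi_{ij}(\psi)=\max_{u\in\U(n)}\scalar{\Omega_u}{\omega\,\Omega_u}^{1/2}.
\]
In part (2) below, the left-hand side is the fidelity obtained when site $j$ recovers site $i$
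with the map of Barnum and Knill \cite{BK}.

\begin{lemma}\label{lem:recovery}
With the notation of Lemma \ref{lem:expand}:
\begin{enumerate}
\item $\|E_J\sqrt\beta\|_2^2\leq\min(1,\,n^{-|J|}\rank\beta)$;
\item if $R=\{j\}$ and $i\neq j$, then $\|E_{\{i\}}\sqrt\beta\|_2^2\leq2\phi_{ij}(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\sqrt\beta\|_2=1$ and
$\|E_J\sqrt\beta\|_2^2=n^{-|J|}\|\Tr_J\sqrt\beta\|_2^2\leq n^{-|J|}(\Tr\sqrt\beta)^2$. This proves
(1).

For (2), let $\alpha$ be the reduced state of $\psi$ at $j$; negative powers are taken on its
support. The vector $\alpha^{-1/4}\psi$ has reduced matrix $\sqrt\beta$ on $[r]\setminus\{j\}$, and
reduced matrix $\alpha^{-1/4}\omega\alpha^{-1/4}$ on $\{i,j\}$. The latter therefore has the same
non-zero eigenvalues as $\Tr_{\{i\}}\sqrt\beta$, and
\[
\|E_{\{i\}}\sqrt\beta\|_2^2=\Tr(\tau\omega),\qquad\text{where }
\tau=n^{-1}\alpha^{-1/2}\omega\alpha^{-1/2}.
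\]
Note that $\Tr_{\{i\}}\tau\leq\I/n$ and $\Tr\tau\leq1$. Write $\tau=\sum_m\lambda_mv_mv_m^*$ with
orthonormal $v_m$, and put $\phi=\phi_{ij}(\psi)>0$. The reduced matrix of $\sqrt{\lambda_m}v_m$ at
$j$ is at most $\I/n$, so this vector equals $(\I\otimes z)\Omega$ for a contraction $z$. Every
contraction is the average of two unitaries, hence $\lambda_m\scalar{v_m}{\omega v_m}\leq\phi^2$.
At most $1/\phi$ eigenvalues exceed $\phi$, and together they contribute at most $\phi$ to
$\Tr(\tau\omega)$. The others contribute at most $\phi\Tr\omega=\phi$.
\end{proof}

\subsection{Decomposition along matchings}

Fix a non-principal ultrafilter $\mathfrak u$ on the integers. Let $\H$ be the Hilbert space of
bounded sequences $\psi=(\psi_n)$, $\psi_n\in(\C^n)^{\otimes r}$, with scalar product
$\lim_{\mathfrak u}\scalar{\psi_n}{\psi'_n}$, modulo null sequences. Bounded sequences of operators
act on $\H$. In particular the $x_s$ do, by (R1), and
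$Q_S(\psi)=\lim_{\mathfrak u}Q_S(\psi_n)$ is continuous on the unit sphere of $\H$.

For a pair of sites $e$, let $\H_e$ be the closed span of the sequences
$(\Omega_{u_n}\otimes\chi_n)$, where $\Omega_{u_n}$ sits on $e$ and $(\chi_n)$ is a bounded
sequence on the other sites. Let $\Pi_e$ be the projection onto $\H_e$. For a matching $M$ of the
\emph{complete} graph on $[r]$, the \emph{sector} $\H_M$ is the set of vectors which lie in $\H_e$
for all $e\in M$ and are orthogonal to $\H_e$ for all $e\notin M$.

\begin{lemma}\label{lem:sectors}
The space $\H$ is the orthogonal sum of the sectors, and each sector is invariant under bounded
sequences of one-site operators. If a unit vector $\psi$ is orthogonal to $\H_{ij}$, then
$\lim_{\mathfrak u}\phi_{ij}(\psi_n)=0$.
\end{lemma}

\begin{proof}
The space $\H_e$ is invariant under bounded sequences of operators acting outside $e$. It is also
invariant under sequences of unitaries at one site of $e$, and hence under all bounded sequences
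at that site. These families are closed under adjoints, so they commute with $\Pi_e$.

If $e'$ is disjoint from $e$, then $\Pi_e$ commutes with each sequence of projections
$\Omega_{u_n}\Omega_{u_n}^*$ on $e'$. It therefore preserves $\H_{e'}$ and commutes with
$\Pi_{e'}$. If $e$ and $e'$ have exactly one site in common, then the product of a projection
$\Omega_u\Omega_u^*$ on $e$ and a projection $\Omega_v\Omega_v^*$ on $e'$ has norm $1/n$, so
$\Pi_e\Pi_{e'}=0$. Thus all the $\Pi_e$ commute, and their non-zero joint eigenspaces correspond to
matchings.

Finally, let $u_n$ attain $\phi_{ij}(\psi_n)$. The sequence
$(\Omega_{u_n}\Omega_{u_n}^*\psi_n)$ lies in $\H_{ij}$, and its scalar product with $\psi$ is
$\lim_{\mathfrak u}\phi_{ij}(\psi_n)^2$.
\end{proof}

We write $M\cap\G$ for the set of edges of $M$ that belong to $\G$.

\begin{proposition}\label{prop:main}
There is a constant $C_K$, depending only on $K$, such that for every unit vector $\psi\in\H_M$ and
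every non-empty $S\subseteq[r]$,
\[
Q_S(\psi)\leq
\begin{cases}
C_K^r\,k^{|S|}&\text{if $S$ is a union of edges of $M\cap\G$,}\\
C_K^r\,k^{|S|-1}&\text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
Choose $j\in S$ and apply Lemma \ref{lem:expand} to unit representatives of $\psi$, with $R=\{j\}$
and $L=K^2$. Since $\rank\beta\leq n$, Lemma \ref{lem:recovery}(1) shows that the terms with
$|J|\geq2$ vanish in the limit. Hence $Q_S(\psi)\leq K^2(Kk)^{|S|-1}(1+rk)$, which gives the first
bound.

In the second case, we can choose $j\in S$ lying on no edge of $M\cap\G$ contained in $S$. Suppose
first that $j$ lies on no edge of $M$ contained in $S$. Then $\psi\perp\H_{ij}$ for all
$i\in S\setminus\{j\}$. By Lemmas \ref{lem:recovery}(2) and \ref{lem:sectors}, the terms with
$|J|=1$ vanish too, and $Q_S(\psi)\leq K^2(Kk)^{|S|-1}$.

Suppose next that $j\in e\subseteq S$, where $e\in M$ is not an edge of $\G$. Since $\psi\in\H_e$,
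it is a norm limit of unit vectors whose representatives have bounded Schmidt rank between $e$ and
the other sites. To these we apply Lemma \ref{lem:expand} with $R=e$ and $L=K^2k$, as (R3) allows.
Now $\rank\beta$ is bounded, so only $J=\emptyset$ survives. We get
$Q_S\leq K^2k(Kk)^{|S|-2}$, and by continuity the same bound holds for $\psi$.
\end{proof}

\section{Regularity of random channels}\label{sec:regular}

Write $V=\sum_{a=1}^ke_a\otimes A_a$ for one of the isometries, $t$ for its parameter and $d$ for
its input dimension, and put $P=VV^*$. We attach two tuples to $V$:
\begin{align*}
&\text{the \emph{input tuple}, when $d=n$:}& x_{ab}&=kA_b^*A_a-\delta_{ab}\I;\\
&\text{the \emph{output tuple}, for any $t$:}& x_{ab}&=\sqrt k\,(A_aA_b^*-t\delta_{ab}\I).
\end{align*}

\begin{proposition}\label{prop:regular}
There is a universal $K$ with the following property. For a $\G$-admissible family, almost surely
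and for all large $n$, the output tuples are $K$-regular for $\G$. If all $d_i$ equal $n$, so are
the input tuples.
\end{proposition}

For the input tuple, (R1) is essentially the estimate of \cite{ASW}, and (R2) is a spectral gap of
the kind studied in \cite{GJN,Pis2}. We give proofs in the form that we need. In (R1) and (R3) it
suffices to treat one fixed $c$ at a time, because a bound on a finite $1/2$-net of the unit sphere
extends to the sphere at the cost of a factor $2$.

\begin{proof}[Proof for the input tuples]
\emph{Condition} (R1). We have $\sum c_sx_s=kV^*(Y\otimes\I)V$ with $Y=c^T-\tr(c)\I$, so that
$\tr Y=0$ and $\|Y\|_2\leq\|c\|_2$. By \eqref{eq:fock}, $\Gamma Y\Gamma=0$,
$\|Y\Gamma\|=\|\Gamma Y\|=|Y|_2$ and $\|(1-\Gamma)q\|=k^{-1/2}$. Inserting
$1=\Gamma+(1-\Gamma)$ on both sides of $Y$ gives
\[
\|qYq\|\leq2k^{-1/2}|Y|_2+k^{-1}\|Y\|\leq3\|c\|_2/k,
\]
and we conclude by \eqref{eq:strong}.

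\emph{Condition} (R2). Let $\Theta(y)=\sum_aA_ayA_a^*$. Since $\sum_aA_a^*A_a=\I$, expanding gives
$\T_x=k^2\Theta^*\Theta-k\,\id$. It is therefore enough to prove $\|\Theta E\|\leq C$ and
$\|\Theta(\id-E)\|\leq C/\sqrt k$. By (R1), $\|A_b^*A_a\|\leq C/k$, and so
$\|\Theta E\|^2=\sum_{a,b}|A_b^*A_a|_2^2\leq C$.

Next, realize $V$ as the polar part of $\sum_ae_a\otimes g_a$, with independent Ginibre matrices
$g_a$. By Lemma \ref{lem:polar},
\[
\E[g_a\mid V]=\gamma_1A_a,\qquad \E[\T_g-kE\mid V](\id-E)=\gamma_2\,\Theta(\id-E),
\]
with $\gamma_1\geq\sqrt{k/2}$ and $\gamma_2\geq k/3$. Jensen's inequality and Lemma \ref{lem:gauss}
give $\E\|\Theta(\id-E)\|\leq C/\sqrt k$, and concentration applies.

\emph{Condition} (R3). Take $V=V_i$, condition on $U_j$, and put
$y_{ab}=\sum_{s'}c_{ab,s'}x^j_{s'}$. By (R1), $\sum\|y_{ab}\|^2\leq C\|c\|_2^2$ for large $n$.
Jensen's inequality, Lemma \ref{lem:gauss} and concentration give, for each $b$,
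\[
\Big\|\sum_aA_a\otimes y_{ab}\Big\|\leq Ck^{-1/2}\Big(\sum_a\|y_{ab}\|^2\Big)^{1/2}+o(1).
\]
The row $(A_1^*,\ldots,A_k^*)$ is a contraction, so
\[
\Big\|\sum_{a,b}x_{ab}\otimes y_{ab}\Big\|
\leq k\Big(\sum_b\Big\|\sum_aA_a\otimes y_{ab}\Big\|^2\Big)^{1/2}+\Big\|\sum_ay_{aa}\Big\|
\leq C\sqrt k\,\|c\|_2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof for the output tuples]
With $h$ as in Lemma \ref{lem:gauss}, $G=k^{-1/2}\sum e_{ab}\otimes h_{ab}$ is a GUE matrix of size
$kn$. Realize $P$ as the spectral projection of its $d$ largest eigenvalues. Put $P_+=P$ and
$P_-=\I-P$, with ranks $d_\pm$, and write
\[
G=m_+P_++m_-P_-+G_++G_-,
\]
where $G_\pm$ is traceless and supported on $P_\pm$. The eigenvalues of $G$ are independent of $P$.
Given both, $G_+$ and $G_-$ are independent, centered and unitarily invariant on their supports. By
the semicircle law, $m_+\to(1-t)\gamma$ and $m_-\to-t\gamma$ in $L^2$, for a number $\gamma$
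depending on $t$. One of the two limits is at least $8/(3\pi)$ in modulus, this being the mean of
the positive half of the semicircle, so $\gamma\geq8/(3\pi)$.

\emph{Conditions} (R1) \emph{and} (R3). Since $P-t\I=k^{-1/2}\sum e_{ab}\otimes x_{ab}$, we have
$\E[h_s\mid P]=\gamma x_s+o(1)$ in norm. Hence, for bounded $y_s\in\M_n(\C)$ independent of $P$,
\[
\Big\|\sum_sx_s\otimes y_s\Big\|\leq C\Big(\sum_s\|y_s\|^2\Big)^{1/2}+o(1)
\]
almost surely, by Jensen's inequality, Lemma \ref{lem:gauss} and concentration. Scalar $y_s$ give
(R1), and then $y_s=\sum_{s'}c_{ss'}x^j_{s'}$ gives (R3).

\emph{Condition} (R2). For a traceless, unitarily invariant Hermitian $m\times m$ matrix $X$ with
fixed spectrum, the Weingarten formula of order two reads
\begin{equation}\label{eq:wg}
\E\,XYX=\frac{\tr X^2}{m^2-1}\big(m\Tr(Y)\I-Y\big).
\end{equation}
Apply it to $G_\pm$ in the identity $\T_h(y)=k\Tr_k[G(\I\otimes y)G]$. With $z_\pm=\Tr_kP_\pm$ and
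$v_\pm=\E\Tr G_\pm^2/d_\pm\leq C$, we obtain
\[
\E[\T_h\mid P]=\gamma^2\T_x+\sum_\pm\frac{kv_\pm}{d_\pm}\,|z_\pm\rangle\langle z_\pm|+o(1),
\]
where the error is in operator norm and is uniform in $P$. Write $z_\pm=(d_\pm/n)\I\pm z$, with $z$
traceless. Formula \eqref{eq:wg} for $X=P-\tr(P)\I$ gives $\E\|z\|_2^2\leq d_+d_-/(k^2n)$. Thus, with
$B=k^2E+k\,\id$,
\[
\frac{k}{d_\pm}\,\E\|B^{-1/2}z_\pm\|_2^2\leq\frac{d_\pm}{kn}+\frac{\E\|z\|_2^2}{d_\pm}\leq2 .
\]
Lemma \ref{lem:gauss} gives $\E\|B^{-1/2}\T_hB^{-1/2}\|\leq C$. It follows that
$\E\|B^{-1/2}\T_xB^{-1/2}\|\leq C+o(1)$, and concentration yields (R2).
\end{proof}

\section{Tensor products of correlated random quantum channels}\label{sec:correlated}

In the proofs of this section we first fix a realization for which Proposition \ref{prop:regular}
holds, as well as \eqref{eq:strong} at every site when $d_i=n$. Only then do we choose the inputs
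and the ultrafilter. A bound that holds along every non-principal ultrafilter is a bound on the
upper limit.

\subsection{Minimum output entropy}

We begin with the model of \cite[Theorem 6.3]{CN}, in which each channel maps $\M_n(\C)$ to itself.

\begin{theorem}\label{thm:entropy}
Let $d_1=\cdots=d_r=n$. For every $\G$-admissible family, almost surely,
\[
\liminf_{n\to\infty}H_{\min}(\Phi)\geq r\log k-\frac{\mu(\G)\log k+Cr^2}{k},\qquad
\limsup_{n\to\infty}\|\Phi\|_{1\to\infty}\leq C^rk^{-\lceil r/2\rceil}.
\]
For the matched family of a maximum matching of $\G$, almost surely,
\[
\limsup_{n\to\infty}H_{\min}(\Phi)\leq r\log k-\mu(\G)\frac{\log k-1}{k},\qquad
\liminf_{n\to\infty}\|\Phi\|_{1\to\infty}\geq k^{-(r-\mu(\G))}.
\]
\end{theorem}

The case $r=1$ gives $H_{\min}(\Phi_i)=\log k-O(1/k)$. So the largest additivity violation
$\sum_iH_{\min}(\Phi_i)-H_{\min}(\Phi)$ of an admissible family is
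$\mu(\G)\frac{\log k}{k}+O(r^2/k)$. The bound on the largest eigenvalue has the right order in $k$
when $\G$ is complete.

Proposition \ref{prop:main} controls second moments of the output, and these do not determine the
coefficient of $\log k$. We also need to know how much weight each site can add to the large
eigenvalues. For a positive matrix $f$ and $\lambda>0$, put
\[
\kappa_\lambda(f)=\tr\big(\sqrt f-\sqrt\lambda\big)_+^2 .
\]

\begin{lemma}\label{lem:onesite}
Fix a site $j$ and an integer $D$, and let $\rho$ be a limit point of output states of
$\Psi_j\otimes\id_D$. Put $f=kD\rho$ and $f'=D\Tr_k\rho$. Then, for all $\lambda>0$,
\[
\kappa_\lambda(f)\leq\kappa_\lambda(f')+\frac1k,\qquad
|\sqrt f-\I|_2\leq|\sqrt{f'}-\I|_2+\sqrt{\frac2k}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:strong}, $\Tr(\rho Y)\leq\|(q\otimes\I)Y(q\otimes\I)\|$ for every positive $Y$. By
convex separation, $\rho$ lies in the closed convex hull of the states induced on
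$\M_k(\C)\otimes\M_D(\C)$ by unit vectors of $q\F\otimes\C^D$. Both inequalities are closed
conditions. After purification, we may therefore assume that $\rho$ is induced by a unit vector
$\chi\in q\F\otimes\C^D\otimes\mathcal K$.

As a representation of $\M_k(\C)$, the space $\F$ has the form $\C^k\otimes\F'$. We can thus regard
$\chi$, $\Gamma\chi$ and $(1-\Gamma)\chi$ as matrices with $kD$ rows. Multiply them by $\sqrt{kD}$
and call the results $W$, $W_0$ and $W_1$. Then $W=W_0+W_1$ and $WW^*=f$. By \eqref{eq:fock}, and
because $\Gamma$ commutes with $\M_D(\C)$,
\[
W_0W_0^*=(1-1/k)\,\I\otimes f',\qquad|W_1|_2^2=1/k,\qquad
\tr\big((\I\otimes y)W_0W_1^*\big)=0\quad(y\in\M_D(\C)).
\]

Let $X=\I\otimes\min(1,\sqrt{\lambda/f'})$, the minimum being $1$ on the kernel of $f'$. Then
$\|XW_0\|\leq\sqrt\lambda$, and
\[
|W-XW_0|_2^2=|(\I-X)W_0|_2^2+|W_1|_2^2=(1-1/k)\kappa_\lambda(f')+1/k .
\]
Each singular value of $W$ exceeds the corresponding one of $W-XW_0$ by at most $\sqrt\lambda$. This
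proves the first inequality.

For the second, $W'=(1-1/k)^{-1/2}W_0$ satisfies $W'W'^*=\I\otimes f'$ and
$|W-W'|_2^2=2-2\sqrt{1-1/k}\leq2/k$. We conclude by Mirsky's inequality, which says that the list of
singular values is $1$-Lipschitz for the Hilbert--Schmidt norm.
\end{proof}

\begin{proof}[Proof of the bounds for admissible families]
We use the input tuples. Let $\psi\in\H$ be the class of a sequence of unit inputs, and let
$\rho=\lim_{\mathfrak u}\Psi(\psi_n\psi_n^*)$. With $e_s$ denoting products of matrix units,
\[
f:=k^r\rho=\sum_{S\subseteq[r]}\hat f(S),\qquad
\hat f(S)=\sum_{s\in\Sigma^S}\scalar{\psi}{x_s\psi}\;e_s\otimes\I_{[r]\setminus S}.
\]
By Lemma \ref{lem:sectors}, $\rho$ is a convex combination of the limit outputs of the normalized
components of $\psi$ in the sectors. The entropy is concave and the norm is convex, so we may assume
that $\psi\in\H_M$.

We have $\|\hat f(S)\|\leq Q_S(\psi)^{1/2}$. A set of odd size is never a union of edges of a
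matching, so Proposition \ref{prop:main} gives $\|\hat f(S)\|\leq C^rk^{\lfloor|S|/2\rfloor}$.
Summing over $S$ proves the bound on $\|\Phi\|_{1\to\infty}$.

We turn to the entropy. For $T\subseteq[r]$, let $f_T$ be $k^{|T|}$ times the reduced state of
$\rho$ on $T$. Since $\sum_ax_{aa}=0$, the partial trace of $\hat f(S)$ over any site of $S$
vanishes. Hence the $\hat f(S)$ are orthogonal, and
\[
|f_T-\I|_2^2=\sum_{\emptyset\neq S\subseteq T}k^{-|S|}Q_S(\psi).
\]
From now on, let $T$ be obtained from $[r]$ by deleting one endpoint of each edge of $M\cap\G$. At
most $\mu=\mu(\G)$ sites are deleted, and $T$ contains no edge of $M\cap\G$. By Proposition
\ref{prop:main}, there is $\Lambda=C^r\geq1$ such that
\[
|f-\I|_2^2\leq\Lambda,\qquad|f_T-\I|_2^2\leq\Lambda/k .
\]

For any set of sites containing $j$, the reduced state of $\rho$ on that set is a limit of outputs
of $\Psi_j\otimes\id_D$, with $D$ a power of $k$. So Lemma \ref{lem:onesite} lets us remove sites one
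at a time. Removing all of them gives $|\sqrt f-\I|_2^2\leq2r^2/k$, and
$\kappa_\lambda(f)\leq r/k$ for $\lambda\geq1$. Removing only those outside $T$ gives
$\kappa_\lambda(f)\leq\kappa_\lambda(f_T)+\mu/k$. Since
$(\sqrt y-\sqrt\lambda)_+^2\leq(y-1)^2/\lambda$ for $\lambda\geq1$ and $y\geq0$, we arrive at
\begin{equation}\label{eq:three}
\kappa_\lambda(f)\leq\min\Big(\frac rk,\ \frac\mu k+\frac{\Lambda}{k\lambda},\
\frac\Lambda\lambda\Big)\qquad(\lambda\geq1).
\end{equation}

Let $\eta(y)=y\log y-y+1$. A direct integration shows that
\[
\eta(y)=2(\sqrt y-1)^2+\int_1^y(\sqrt y-\sqrt\lambda)^2\,\frac{d\lambda}{\lambda},
\]
and the integral is negative when $y<1$. Therefore
\[
r\log k-H(\rho)=\tr\eta(f)\leq2|\sqrt f-\I|_2^2+\int_1^\infty\kappa_\lambda(f)\,
\frac{d\lambda}{\lambda}.
\]
Use the three bounds of \eqref{eq:three} on $[1,\Lambda]$, $[\Lambda,k\Lambda]$ and
$[k\Lambda,\infty)$ respectively. The right-hand side is then at most
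\[
\frac{4r^2+r\log\Lambda+\mu\log k+2}{k}\leq\frac{\mu\log k+Cr^2}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bounds for the matched family]
Use a Bell state on each edge of the matching and any pure state at each other site. By
\cite[Theorem 6.3]{CN}, the limiting output on an edge has $k^2$ non-zero eigenvalues, one of which
is at least $1/k$. Since $\eta$ is non-negative, and increasing on $[1,\infty)$, its entropy is at
most $2\log k-\eta(k)/k^2\leq2\log k-(\log k-1)/k$. The output at an uncovered site has rank at most
$k$, hence entropy at most $\log k$ and an eigenvalue at least $1/k$.
\end{proof}

\subsection{Output norms and weighted matchings}

We now let the parameters $t_i$ be arbitrary, as in \cite[Theorem 6.5]{CN}, and define
\[
w(\G)=\max_M\ \prod_{ij\in M}\min(t_i,t_j)\prod_{i\text{ not covered by }M}t_i ,
\]
where $M$ ranges over the matchings of $\G$. If all $t_i$ equal $t$, then $w(\G)=t^{r-\mu(\G)}$. If
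$\G$ is complete and $t_1\leq\cdots\leq t_r$, then $w(\G)=t_1t_3t_5\cdots$.

\begin{theorem}\label{thm:norm}
For every $\G$-admissible family and every $p\in(1,\infty)$, almost surely,
\[
\limsup_{n\to\infty}\|\Phi\|_{1\to\infty}\leq w(\G)+C^rk^{-1/2},\qquad
\limsup_{n\to\infty}\|\Phi\|_{1\to p}\leq w(\G)+C^rk^{-(p-1)/(4p)} .
\]
For the matched family of a matching attaining $w(\G)$, we have
$\liminf_n\|\Phi\|_{1\to p}\geq w(\G)$ almost surely, for all $p\in(1,\infty]$.
\end{theorem}

\begin{proof}
We use the output tuples. Fix $\ell\geq1$, and let $\mathbf P=\bigotimes_iP_i$ act on
$(\C^k)^{\otimes r}\otimes(\C^n)^{\otimes r}$. For a pure input, the sum of the $\ell$ largest output
eigenvalues is the largest squared overlap of a unit vector in the range of $\mathbf P$ with a unit
vector $\xi$ of Schmidt rank at most $\ell$. It is thus at most $\scalar{\xi}{\mathbf P\xi}$ for some
such $\xi$.

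Passing to the ultrafilter, we have $\xi\in(\C^k)^{\otimes r}\otimes\H$, still of Schmidt rank at
most $\ell$. The projections onto the sectors commute with $\mathbf P$ and do not increase the
Schmidt rank. So we may assume that $\xi\in(\C^k)^{\otimes r}\otimes\H_M$.

Let $T$ be obtained from $[r]$ by deleting, from each edge of $M\cap\G$, an endpoint with the larger
parameter. Then $\prod_{i\in T}t_i\leq w(\G)$. With identity factors understood,
\[
\mathbf P\leq\bigotimes_{i\in T}P_i=\sum_{S\subseteq T}\Big(\prod_{i\in T\setminus S}t_i\Big)D_S,
\qquad D_S=\bigotimes_{i\in S}(P_i-t_i\I)=k^{-|S|/2}\sum_{s\in\Sigma^S}e_s\otimes x_s .
\]
Let $\emptyset\neq S\subseteq T$. For unit vectors $v,v'\in(\C^k)^{\otimes r}$ and $\psi\in\H_M$,
Proposition \ref{prop:main} gives
\[
|\scalar{v'\otimes\psi}{D_S\,v\otimes\psi}|\leq\big(k^{-|S|}Q_S(\psi)\big)^{1/2}\leq C^rk^{-1/2}.
\]
By polarization, twice this bound holds with two different unit vectors of $\H_M$. The Schmidt
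coefficients of $\xi$ sum to at most $\sqrt\ell$, so
$|\scalar{\xi}{D_S\xi}|\leq2\ell C^rk^{-1/2}$. Summing over $S$, we find that the $\ell$ largest
eigenvalues have total weight at most $w(\G)+C^r\ell k^{-1/2}$ in the limit.

For $p=\infty$, take $\ell=1$. For finite $p$, the remaining eigenvalues are at most $1/\ell$ and sum
to at most $1$, so their $p$-norm is at most $\ell^{-(p-1)/p}$. Take $\ell=\lceil k^{1/4}\rceil$.

Consider finally the matched family. On an edge $ij$, use the Bell state on the first
$\min(d_i,d_j)$ basis vectors. By \cite[Theorem 6.5]{CN}, the largest output eigenvalue has a limit
of at least $\min(t_i,t_j)$. At an uncovered site $i$, some product basis vector $\zeta$ satisfies
$\scalar{\zeta}{P_i\zeta}\geq d_i/(kn)$. The input $V_i^*\zeta$, once normalized, gives an eigenvalue
at least $d_i/(kn)$. The product of these inputs proves the lower bound.
\end{proof}

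\section{Tensor products of pairwise independent channels}\label{sec:pairwise}

When the input does not depend on the channels, as in \cite{CN}, pairwise independence gives an
exact statement for every $k$. It extends the case of fixed $k$ in \cite[Theorem 5.2]{CN}. The
induction below is in the spirit of the arguments of Gowers and Viola \cite{GV} for pairwise
uniform distributions on quasirandom groups.

\begin{theorem}\label{thm:fixed}
Fix $r$ and $k$. Let $U_1,\ldots,U_r$ be pairwise independent, and let $\psi_n$ be deterministic
unit inputs. Then $\Psi(\psi_n\psi_n^*)\to\I/k^r$ in probability.
\end{theorem}

\begin{proof}
Put $N=kn$. The algebra $\M_k(\C)$ is spanned by $\I$ and by traceless unitaries. Let $S\neq\emptyset$,
choose a traceless unitary $\sigma_i$ for each $i\in S$, and put $u_i=U_i^*(\sigma_i\otimes\I)U_i$.
Viewing $\psi_n$ in $(\C^N)^{\otimes r}$, we must show that
$\scalar{\psi_n}{\bigotimes_{i\in S}u_i\,\psi_n}\to0$ in probability.

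We claim that for every fixed $\ell$ and every non-empty $T\subseteq S$,
\begin{equation}\label{eq:mix}
\Big\|\E\bigotimes_{i\in T}\pi_i(u_i)\Big\|\longrightarrow0,
\end{equation}
uniformly over non-trivial irreducible representations $\pi_i$ of $\U(N)$ that occur in a tensor
product of at most $\ell$ copies of the standard representation and its conjugate.

Such a representation is indexed by a pair of partitions, of sizes $a$ and $b$ with
$1\leq a+b\leq\ell$. By Koike's formula \cite{Koi}, for large $N$ its character at $u$ is a polynomial
in the traces of powers of $u$ and $\ol u$, with coefficients independent of $N$. This polynomial has
degree $a+b$, and its top-degree part is a positive multiple of $(\Tr u)^a(\Tr\ol u)^b$. Hence the
dimension is of order $N^{a+b}$, and the normalized character at $u_i$ is $O(1/N)$. By Schur's lemma
and pairwise independence, \eqref{eq:mix} holds for $|T|\leq2$.

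Let $|T|\geq3$, and choose $j\in T$ with $\dim\pi_j$ minimal. For deterministic unit vectors
$\chi,\chi'$, with reduced states $\beta,\beta'$ on $T\setminus\{j\}$, Lemma \ref{lem:double} gives
\[
\E\Big|\Big\langle\chi',\bigotimes_{i\in T}\pi_i(u_i)\chi\Big\rangle\Big|^2\leq
\Big\langle\sqrt{\beta'},\Big[\E\bigotimes_{i\in T\setminus\{j\}}(\pi_i\otimes\ol{\pi_i})(u_i)\Big]
\sqrt\beta\Big\rangle .
\]
Decompose each $\pi_i\otimes\ol{\pi_i}$ into irreducibles. By induction on $|T|$, with $2\ell$ in
place of $\ell$, all blocks with a non-trivial factor tend to zero in norm. The trivial block
contributes
\[
\frac{\Tr\sqrt{\beta'}\,\Tr\sqrt\beta}{\prod_{i\in T\setminus\{j\}}\dim\pi_i}
\leq\frac{\dim\pi_j}{\prod_{i\in T\setminus\{j\}}\dim\pi_i}=O(1/N).
\]
This proves \eqref{eq:mix}.

Finally, with $X=\psi_n\psi_n^*$ and $y=\bigotimes_{i\in S}u_i$, we have
$|\scalar{\psi_n}{y\psi_n}|^2=\scalar{X}{yXy^*}$. Take the expectation and decompose as above. The
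trivial block contributes $N^{-|S|}\|\Tr_SX\|_2^2\leq1/N$, and the others vanish by \eqref{eq:mix}.
\end{proof}

\subsection{Large environments, the GHZ state phenomenon}

When $k$ grows with $n$, a deterministic input can distinguish pairwise independence from
independence.

\begin{proposition}\label{prop:ghz}
Let $r=3$, $k=n$ and $d_i=d$ with $2\leq d\leq n^2/100$. Let $Z$ be the output of $\Phi$ on the GHZ
vector $d^{-1/2}\sum_me_m^{\otimes3}$. For independent unitaries, $\E\|Z\|^{1/2}\leq Cn^{-3/2}$. On
the other hand, there are pairwise independent Haar unitaries for which
$\E\|Z\|^{1/2}\geq\frac25\sqrt d/n^2$.
\end{proposition}

For $d\sim tn^2$ with $0<t<1/100$, the largest eigenvalue thus rises from order $n^{-3}$ to order at
least $n^{-2}$.

\begin{proof}
Put $N=n^2$, and regard the $m$-th column of $V_i$ as a matrix $v^i_m\in\M_n(\C)$. Then
$\|Z\|^{1/2}=d^{-1/2}\|\sum_mv^1_m\otimes v^2_m\otimes v^3_m\|$. In the independent case, Lemma
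\ref{lem:polar} and Jensen's inequality allow us to replace each $v^i_m$ by $\sqrt{2/n}$ times an
independent Ginibre matrix. Lemma \ref{lem:gauss}, with $D=n^2$, gives the first bound.

For the second, let $\theta^1,\theta^2$ be independent $N\times d$ arrays of independent uniform
phases, and put $\theta^3=\ol{\theta^1\theta^2}$ entrywise. Multiply the entries by independent moduli
so as to obtain three standard complex Gaussian matrices $G_i$. These are pairwise independent. Let
$V_i$ be their polar parts, completed to Haar unitaries with independent randomness. Testing against
the GHZ vectors of the output and of the environment gives
\[
\|Z\|^{1/2}\geq(dN)^{-1/2}\Big|\sum_\nu V_1(\nu)V_2(\nu)V_3(\nu)\Big|,
\]
where $\nu$ runs over the $dN$ matrix positions.

Fix $\nu$, and expand $\sqrt N\,\E[V_i(\nu)\mid\theta^i]$ as a Fourier series in $\theta^i$, with
coefficients $c_\alpha$. The relation between the phases gives
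\[
N^{3/2}\,\E\,V_1(\nu)V_2(\nu)V_3(\nu)=\sum_\alpha c_\alpha^3 .
\]
Moreover,
$\E\|\sqrt NV_i-G_i\|_2^2\leq N^{-1}\E\|N\I-G_i^*G_i\|_2^2=d^2$. By symmetry, each entry of
$\sqrt NV_i-G_i$ has second moment at most $d/N\leq1/100$. Since
$\E[G_i(\nu)\mid\theta^i]=\frac{\sqrt\pi}2\theta^i(\nu)$, the sequence $(c_\alpha)$ is within
$\ell^2$-distance $1/10$ of a sequence whose only non-zero term is $\sqrt\pi/2$. It follows that
\[
\operatorname{Re}\sum_\alpha c_\alpha^3\geq2\Big(\frac{\sqrt\pi}2\Big)^3
-\Big(\frac{\sqrt\pi}2+\frac1{10}\Big)^3-\frac1{1000}>\frac25 .
\]
Summing over $\nu$ completes the proof.
\end{proof}

\subsection{Comparison of the results and discussion}

The eigenvalue bound of Proposition \ref{prop:ghz} is far below what a product input adapted to the
channels achieves when $t$ is fixed. The proposition exhibits a three-channel effect, but not a
violation of additivity.

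The Haar marginals cannot be dropped from Theorem \ref{thm:norm}. Take independent Haar random
channels $\Theta_1,\Theta_2,\Theta_3$ with parameter $\sqrt t$, and form the three channels
$\Theta_i\otimes\ol{\Theta_{i+1}}$, with indices modulo $3$. By Theorem \ref{thm:norm}, each has
largest output eigenvalue $t+O(k^{-1/2})$ in the limit, like a Haar random channel of parameter $t$.
Yet three Bell states give their product an eigenvalue of at least $t^{3/2}$ in the limit. So
\eqref{eq:GYZ} is sharp for three general channels, while three Haar random channels cannot exceed
$t^2+O(k^{-1/2})$, whatever their joint law.

Some questions remain open. Theorem \ref{thm:entropy} determines the coefficient of $\log k/k$ but
not that of $1/k$, and it concerns input dimension $n$ only. For fixed $t$, Theorem \ref{thm:norm}
does not reach $p=1$. Finally, $r$ is fixed throughout while $n\to\infty$, so our results do not
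determine the regularized minimum output entropy of a given channel.

\end{document}
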